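\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\KL}{KL}
\newcommand{\MES}{\mathrm{MES}}
\newcommand{\Phr}{\mathrm{Phr}}

\title{Epistemic Participatory Budgeting with Unknown Noise: How Many Parameters Does a Rule Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rey and Endriss showed that the greedy rule, Sequential Phragmén and the Method of Equal Shares are not maximum likelihood estimators for any fixed noise model. We allow the noise model to have unknown parameters, estimated together with the ground truth, and ask how many real parameters it takes to reproduce a rule away from ties. Our only regularity assumption is that the family of models is tame (o-minimal). Finitely many models suffice for the greedy rule, and in general exactly for the piecewise linear rules. In contrast, with $m$ unit-cost projects and a budget of $6\le k\le m$, Equal Shares needs at least $\binom{m-3}{k-4}$ parameters. This is optimal up to a constant factor when $k/m$ is a constant below $1/2$. Sequential Phragmén needs $\Omega(2^k/\sqrt{k})$ parameters when $m\ge 2k-1$.
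\end{abstract}

\section{Introduction}

In \emph{participatory budgeting} (PB), voters approve projects, and a rule selects a set of projects that fits a budget. One way of justifying a rule is to show that it is a \emph{maximum likelihood estimator} (MLE): the ballots are noisy observations of a correct allocation, and the rule returns the allocation that makes them most probable. \citet{RE25} proved that three central rules have no such justification. They are the greedy cost approval rule, Sequential Phragmén, and the Method of Equal Shares (MES). In each case, two electorates that agree on the outcome can produce a different outcome when merged.

This argument assumes that the decision maker knows the noise, so that each ground truth determines a single distribution over ballots. A statistician would rarely assume as much. She would treat the accuracy of the voters, the quality of each project, or the sizes of different groups in the population as unknown, and fit them to the ballots. Merging two electorates can change the fitted values, so the argument no longer applies.

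Do the impossibility results survive when the noise is unknown? With $m$ projects there are $2^m$ ballots, and a model with $2^m-1$ parameters can simply record the frequency of each. Such a model reproduces every rule and justifies none. The question is therefore a quantitative one: \emph{how many unknown parameters does it take to turn a given rule into an MLE?}

\paragraph{Contribution.}
We require the MLE to agree with the rule only on profiles whose outcome is unique and stable under small perturbations. Our results thus do not depend on tie-breaking. We count real parameters in \emph{tame} families of noise models, which include all families described by polynomials, exponentials and logarithms.

The three rules turn out to be very different. The greedy rule needs no real parameter, as a hidden ranking of the projects is enough. More generally, a finite family of noise models suffices if and only if the rule is piecewise linear (Theorem~\ref{thm:finite}).

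Our main results concern the two proportional rules, on instances with $m$ projects of cost~$1$ and budget~$k$. For $6\le k\le m$, MES (without a completion method) needs at least $\binom{m-3}{k-4}$ parameters (Theorem~\ref{thm:mes}). When $k/m$ is a constant below $1/2$, the number needed is $\Theta(\binom mk)$. When $k=\lfloor m/2\rfloor$, it is within a factor $O(\sqrt m)$ of the number needed to record the whole profile. For $k\ge4$ and $m\ge 2k-1$, Sequential Phragmén needs $\Omega(2^k/\sqrt k)$ parameters (Theorem~\ref{thm:phragmen}). The bounds extend to voters who are correlated through a common random shock, provided that different ground truths lead to disjoint closed sets of ballot distributions (Corollary~\ref{cor:correlated}).

\paragraph{Related work.}
The question of which rules are MLEs for some fixed noise model was studied by \citet{CS05} and \citet{Piv13}, and for PB by \citet{RE25}. \citet{ALY22} estimate noise parameters jointly with a set of winners, and \citet{FJK26} fit mixture models to PB ballots. \citet{HIEX26} ask how well PB rules recover project qualities under a given model. We instead start from the rule and range over all models.

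The piecewise linear rules are, up to ties, the generalised scoring rules of \citet{XC08} and the hyperplane rules of \citet{MPR13}. The closest earlier result to our lower bounds is due to \citet[Appendix~B.1]{Xia25}, who exhibits a curved decision boundary of Sequential Phragmén. In our terms, this shows that one parameter is necessary.

Counting the parameters of an intermediate estimate is the idea behind \emph{elicitation complexity} \citep{LPS08,FK21}, and our measure is a variant of it for the logarithmic loss. The sets of profiles that share a best-fitting model are the logarithmic Voronoi cells of \citet{AH21}. Forcing prescribed walls into a Voronoi diagram by placing sites in mirrored pairs, which underlies Section~\ref{sec:linear}, is a known technique in the Euclidean plane \citep{APP13}.

\section{Preliminaries}

We first fix the rules under study and then extend the notion of an MLE to unknown noise.

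\subsection{Participatory Budgeting}

An instance $I=\langle\mathcal P,c,b\rangle$ has a set $\mathcal P$ of $m$ projects, a cost function $c$ and a budget~$b$. We write $\mathcal A(I)$ for the set of allocations $\pi\subseteq\mathcal P$ of total cost at most~$b$. The instance with $m$ projects of cost~$1$ and budget $k$ is denoted by~$I_{m,k}$.

A ballot is a set $A\subseteq\mathcal P$. Let $\Delta$ be the simplex of distributions over ballots, and let $\Delta^\circ$ consist of those with full support. We identify a profile with its vector $x\in\Delta$ of ballot frequencies, so profiles are the rational points of~$\Delta$. The rules we study make sense for arbitrary real weights~$x_A$. For a fixed instance, a \emph{rule} $F$ is thus a map from $\Delta$ to nonempty subsets of~$\mathcal A(I)$. A point is \emph{clear-cut} if $F$ is single-valued and constant on a neighbourhood of it in~$\Delta$.

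The \emph{moment} $\mu_T(x)=\sum_{A\supseteq T}x_A$ is the weight of the voters who approve all of~$T$. Its \emph{order} is~$|T|$, and we write $\mu_p$ for $\mu_{\{p\}}$. By inclusion--exclusion, the moments with $T\ne\emptyset$ are affine coordinates on~$\Delta$. A \emph{direction} is a vector indexed by ballots whose entries sum to zero. We write $Df(x)[e]$ for the derivative of $f$ at $x$ in direction~$e$, and $\mathbf 1_A$ for the unit vector of ballot~$A$.

The \emph{greedy cost approval rule} goes through the projects by decreasing $\mu_p$ and selects each one that still fits. We need the other two rules \citep{PPS21,LCG22} only on~$I_{m,k}$. Amounts of money held by individual voters are measured per unit of weight.
\begin{itemize}
\item Under \emph{Sequential Phragmén} ($\Phr$), voters start with nothing and earn money at rate~$1$. When the supporters of an unselected project hold a total of~$1$, it is bought and their accounts are emptied. The rule stops after $k$ purchases, or when no supported project is left.
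\item Under \emph{MES}, every voter starts with~$k$. If the voters with ballot $A$ currently have $b_A$ each, the \emph{price} of an unselected project $p$ is the least $\alpha$ with $\sum_{A\ni p}x_A\min(b_A,\alpha)\ge1$. A project of least price is bought, and its supporters pay $\min(b_A,\alpha)$. The rule stops when no project is affordable.
\end{itemize}
All three rules return the outcomes of all ways of breaking ties. Our description of MES covers every satisfaction function that treats projects of equal cost alike, including cost and cardinality satisfaction.

\subsection{Truth-Tracking with Unknown Noise}

If $n$ ballots are drawn independently from $P\in\Delta$, a profile with frequencies $x$ has likelihood $e^{n\ell(x,P)}$, where $\ell(x,P)=\sum_Ax_A\log P_A$ and $0\log0=0$. We write $\KL(x\|P)=\ell(x,x)-\ell(x,P)$. By Gibbs' inequality, this is positive unless $P=x$.

\begin{definition}[Noise families]
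A \emph{noise family} assigns a closed, possibly empty set $M_\pi\subseteq\Delta$ to each $\pi\in\mathcal A(I)$, such that $M=\bigcup_\pi M_\pi$ is nonempty. Let $\Opt(x)$ be the set of maximisers of $\ell(x,\cdot)$ on~$M$. The MLE of the family returns $\{\pi\mid M_\pi\cap\Opt(x)\ne\emptyset\}$. The family \emph{explains} $F$ if its MLE agrees with $F$ at every rational clear-cut point.
\end{definition}

The noise models of \citet{RE25} are the families in which every $M_\pi$ is a singleton. Now take a model with distributions $P_\theta$ for $\theta\in\Theta\subseteq\mathbb R^d$, and any way of declaring an allocation correct for each~$\theta$. Let $M_\pi$ be the closure of the set of those $P_\theta$ for which $\pi$ is correct. Our MLE then ranks allocations by the supremum of their likelihood over the unknown parameters. The sets $M_\pi$ are allowed to overlap.

Counting parameters requires some regularity, since a space-filling curve covers $\Delta$ with a single one.

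\begin{definition}[Number of parameters]
A family is \emph{tame} if $M$ is definable in an o-minimal expansion of the real exponential field. We write $d(F,I)$ for the least value of $\dim M$ over the tame families that explain $F$ on~$I$.
\end{definition}

If $\Theta$ and $\theta\mapsto P_\theta$ are described by finitely many equations and inequalities in polynomials, $\exp$ and $\log$, then the family is tame and $\dim M\le d$ \citep{Wil96,vdD98}. A tame family has dimension zero exactly when it is finite. Parameters with finitely many values are therefore free of charge.

We will use two elementary properties of likelihood maximisation.

\begin{lemma}\label{lem:basic}
Suppose that $M\cap\Delta^\circ\neq\emptyset$, and let $x\in\Delta^\circ$. Then $\Opt(x)$ is a nonempty compact subset of $\Delta^\circ$, and:
\begin{enumerate}
\item[(a)] if $x^n\to x$ and $P^n\in\Opt(x^n)$, every accumulation point of $(P^n)$ lies in $\Opt(x)$;
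\item[(b)] if $P\in\Opt(x)$ and $0<t\le1$, then $\Opt((1-t)x+tP)=\{P\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\ell\colon\Delta^\circ\times\Delta\to[-\infty,0]$ is continuous, and it is finite exactly on $\Delta^\circ\times\Delta^\circ$. This gives the first claim and~(a). For~(b), $P$ maximises $\ell(x,\cdot)$ on $M$ and is the only maximiser of $\ell(P,\cdot)$.
\end{proof}

A finite amount of unknown information already rescues the greedy rule. The idea of using a ranking as the hidden truth is familiar from \citet{CS05}.

\begin{proposition}\label{prop:greedy}
On every instance, the greedy cost approval rule is the MLE of a finite family, even on profiles with ties.
\end{proposition}

\begin{proof}
Fix $1>\gamma_1>\dots>\gamma_m>0$. For a ranking $\sigma\colon\mathcal P\to\{1,\dots,m\}$, let $P^\sigma$ approve each project $p$ independently with probability $\gamma_{\sigma(p)}$. Put $P^\sigma$ in $M_\pi$ if greedy selection in the order $\sigma$ yields~$\pi$. Up to a term independent of $\sigma$,
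\[\ell(x,P^\sigma)=\sum_p\mu_p(x)\log\frac{\gamma_{\sigma(p)}}{1-\gamma_{\sigma(p)}}.\]
By the rearrangement inequality, the maximisers are exactly the rankings by decreasing~$\mu_p$.
\end{proof}

For arbitrary rules we have the following benchmark.

\begin{proposition}\label{prop:upper}
If $F$ depends only on the moments of order at most $k$, then $d(F,I)\le\sum_{i=1}^k\binom mi$. This applies to MES and Sequential Phragmén on~$I_{m,k}$.
\end{proposition}

\begin{proof}
Let $\mu(x)$ be the vector of these moments. Let $M$ be the closure of the log-linear model $P_A\propto\prod_{T\subseteq A,\,1\le|T|\le k}\theta_T$, where all $\theta_T>0$. It is tame and has at most the stated dimension. By Birch's theorem for closed log-linear models \citep[Chapter~4]{Lau96}, every profile $x$ has a unique maximiser $P\in M$, and $\mu(P)=\mu(x)$.

Put $P\in M$ in $M_\pi$ if $\mu(P)$ lies in the closure of $\{\mu(x')\mid\pi\in F(x')\}$. These closed sets cover~$M$. A linear map from a polytope onto its image is open. So if $x$ is clear-cut with outcome~$\pi$, every $x'$ with $\mu(x')$ near $\mu(x)$ has $F(x')=\{\pi\}$. The maximiser for $x$ therefore belongs to $M_\pi$ only.

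MES and Sequential Phragmén make at most $k$ purchases. Before each of them, a voter's money depends only on which of the projects bought so far she approves. By induction, all prices and purchase times are determined by the distributions of the ballots restricted to sets of at most $k$ projects, and hence by~$\mu(x)$.
\end{proof}

\section{Piecewise Linear Rules}\label{sec:linear}

Which rules, like the greedy rule, need no real parameter? Call $F$ \emph{piecewise linear} on $I$ if there is a finite set $H$ of nonzero vectors such that $F(x)=F(x')$ for all clear-cut $x,x'$ satisfying $\langle h,x\rangle\langle h,x'\rangle>0$ for every $h\in H$. To explain such a rule, we need finitely many distributions whose likelihoods tie along all the hyperplanes given by~$H$.

Say that a finite set $Q\subseteq\Delta^\circ$ \emph{splits along $h$} if $\ell(x,\cdot)$ has at least two maximisers in $Q$ for every $x\in\Delta^\circ$ with $\langle h,x\rangle=0$.

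\begin{lemma}\label{lem:split}
For every finite set $H$ of nonzero vectors, some nonempty finite $Q\subseteq\Delta^\circ$ splits along every $h\in H$.
\end{lemma}

\begin{proof}
Let $V$ be a subspace spanned by members of~$H$. Call $P\in\Delta^\circ$ \emph{generic} if $\langle h,P\rangle\ne0$ for all $h\in H\cap V$. We show by induction on $\dim V$ that, for every generic $P^0$, the set
\[E=E(P^0,V)=\{P\in\Delta^\circ\mid\log P-\log P^0\in V\}\]
has a finite subset $Q\ni P^0$ that splits along every $h\in H\cap V$. The lemma is the case $V=\operatorname{span}H$. For $V=\{0\}$, take $Q=\{P^0\}$.

Let $V\ne\{0\}$. The function $\psi(v)=\sum_AP^0_Ae^{v_A}$ is strictly convex on $V$, and $E$ corresponds to $\{\psi=1\}$. At the point corresponding to $P$, its derivative along $h$ is $\langle h,P\rangle$. As $P^0$ is generic, $\psi$ takes values below~$1$.

\emph{Generic points are dense in $E$.} Suppose that $\psi(v)=1$ and that the derivative along $h\in H\cap V$ vanishes at~$v$. For any small $t>0$ we have $\psi(v+th)>1$. Choose $v'$ near $v$ with $\psi(v')<1<\psi(v'+th)$. Between $v'$ and $v'+th$ lies a point of $\{\psi=1\}$ at which the derivative along $h$ is positive. So each of the finitely many conditions $\langle h,P\rangle\ne0$ is open and dense in~$E$.

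\emph{Construction.} For $\xi$ in the closure $\overline E\subseteq\Delta$, let $V_\xi$ be the span of those $h\in H\cap V$ with $\langle h,\xi\rangle=0$. We have $V_\xi\ne V$. Otherwise $\KL(\xi\|\cdot)$ would be constant on $E$ with infimum~$0$, so $P^0=\xi$, which is not generic.

Choose $r_\xi>0$ such that no function $\langle h,\cdot\rangle$ with $h\in H$ and $\langle h,\xi\rangle\ne0$ vanishes within $\ell_1$-distance $2r_\xi$ of~$\xi$. Let $O_\xi=\{P\in\Delta\mid\KL(\xi\|P)<r_\xi^2/2\}$. Finitely many of these open sets cover $\overline E$. Let $r$ be the least of their values~$r_\xi$. By density and compactness, there is a finite set $Q_0\subseteq E$ of generic points, containing $P^0$, such that every $x\in\overline E$ has some $P\in Q_0$ with $\KL(x\|P)<r^2/2$. If $|E|\ge2$, we also arrange that $|Q_0|\ge2$.

For each $P\in Q_0$, pick a set $O_\xi\ni P$ of the cover. The induction hypothesis gives a finite set $Q_P\subseteq E(P,V_\xi)$ containing~$P$. Since $\KL(\xi\|\cdot)$ is constant on $E(P,V_\xi)$, we have $Q_P\subseteq O_\xi$. Let $Q=\bigcup_PQ_P$.

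\emph{Verification.} Let $h\in H\cap V$ and $x\in\Delta^\circ$ satisfy $\langle h,x\rangle=0$. First suppose that $x\in E$. Take a maximiser $P'\in Q$, say $P'\in Q_P\subseteq O_\xi$. Then $\KL(x\|P')<r^2/2$. Pinsker's inequality $\|x-P'\|_1^2\le2\KL(x\|P')$, applied also to $\xi$ and $P'$, gives $\|x-\xi\|_1<2r_\xi$. Hence $h\in V_\xi$. So $Q_P$ contains two maximisers, and both are maximisers in~$Q$.

For general $x\in\Delta^\circ$, the function $\langle x,\cdot\rangle$ attains its maximum on $K=\{\psi\le1\}$, because all coordinates are bounded above on~$K$. If $x$ is not orthogonal to $V$, the Lagrange condition yields $P\in E$ and $\lambda>0$ with $\langle v,x\rangle=\lambda\langle v,P\rangle$ for all $v\in V$. Then $\langle h,P\rangle=0$, and $x$ and $P$ have the same maximisers in $Q$, so the first case applies. If $x$ is orthogonal to $V$, all members of $Q$ tie. In this case $K$ is compact with nonempty interior, so $|E|\ge2$ and $|Q|\ge2$.
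\end{proof}

\begin{theorem}\label{thm:finite}
We have $d(F,I)=0$ if and only if $F$ is piecewise linear on~$I$. In that case, the sets $M_\pi$ can be chosen to be finite, pairwise disjoint subsets of~$\Delta^\circ$.
\end{theorem}

\begin{proof}
Suppose that a finite family explains~$F$. Let $H$ consist of the vectors $\log P-\log P'$ for distinct $P,P'\in M\cap\Delta^\circ$. On $\Delta^\circ$, the signs of the $\langle h,x\rangle$ determine $\Opt(x)$. A clear-cut point with nonzero signs can be replaced by a nearby rational clear-cut point of $\Delta^\circ$ with the same signs and outcome. So $F$ is piecewise linear.

Conversely, given $H$, let $M$ be the set from Lemma~\ref{lem:split}. For $P\in M$, the cell $\{x\in\Delta\mid P\in\Opt(x)\}$ is a polytope containing a neighbourhood of~$P$. In its interior, $P$ is the only maximiser. This interior is thus a convex set that meets none of the hyperplanes, so all its clear-cut points have the same outcome~$\pi$. Put $P$ in $M_\pi$, choosing $\pi$ arbitrarily if there are no such points. If $x$ is clear-cut and $P\in\Opt(x)$, then the interior of the cell of $P$ contains clear-cut points with the same outcome as~$x$. Hence the MLE returns~$F(x)$.
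\end{proof}

The theorem covers the utilitarian rules of \citet{RE25}. It also covers Proportional Approval Voting and its sequential version, which are piecewise linear \citep{Xia25}. The lower bounds that follow are therefore not a price of proportionality as such.

\section{Equal Shares and Sequential Phragmén}

A curved decision boundary forces one parameter. To force many, we use the fact that a sequential rule has exponentially many possible runs. Near a profile at which the early rounds are tied, each run can end in a curved boundary of its own. Any single perturbation reveals only one of these boundaries. We show that they nevertheless require one parameter each.

\subsection{Independent Bends}

\begin{definition}[Independent bends]
A rule $F$ has \emph{$N$ independent bends} if there are a point $x^\circ\in\Delta^\circ$ and an affine subspace $W\ni x^\circ$ of the affine hull of $\Delta$, with affine coordinates $(y_1,z_1,\dots,y_N,z_N)$, for which the following holds on a neighbourhood of~$x^\circ$. For each $j$ there are a finite set $G_j$ of smooth functions, a rational function $f_j$ without poles, and allocations $\pi_j^+\ne\pi_j^-$ such that:
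\begin{enumerate}
\item[(B1)] all $g\in G_j$ vanish on $W$, and in some common direction they all have positive derivative at~$x^\circ$;
\item[(B2)] wherever all $g\in G_j$ are positive, $F=\{\pi_j^+\}$ if $f_j>0$ and $F=\{\pi_j^-\}$ if $f_j<0$;
\item[(B3)] $f_j(x^\circ)=0$, and on $W$ we have $f_j=z_j-\varphi_j(y_j)$ with $\varphi_j''$ nowhere zero;
\item[(B4)] for every $P\in\Delta^\circ$, the coordinate $y_j$ takes at most two values on the set of $x\in W$ with $f_j(x)=0$ and $Df_j(x)[P-x]=0$.
\end{enumerate}
\end{definition}

The functions in $G_j$ break the early ties in favour of the $j$th run, and $f_j$ decides how that run ends. Condition (B4) says that the tangent hyperplanes along the bend do not all pass through one distribution.

We need four standard facts on o-minimal structures \citep[Chapters 3, 4, 6 and~8]{vdD98}.
\begin{enumerate}
\item[(O1)] A definable family of nonempty sets has a definable selection.
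\item[(O2)] The discontinuities of a definable map on an open subset of $\mathbb R^n$ form a definable set of dimension less than~$n$.
\item[(O3)] If $X\ne\emptyset$ is definable, then $\dim(\overline X\setminus X)<\dim X$.
\item[(O4)] A compact definable set of dimension $d$ can be triangulated, and so has arbitrarily fine open covers in which each point lies in at most $d+1$ sets.
\end{enumerate}
We also use Lebesgue's covering theorem \citep{HW41}: if finitely many open sets cover an $N$-cube and each point lies in at most $N$ of them, then one of them meets two opposite facets.

\begin{lemma}\label{lem:bends}
Suppose that $F$ has $N$ independent bends. If the MLE of a tame family agrees with $F$ at all rational clear-cut points of $\Delta^\circ$, then $\dim M\ge N$.
\end{lemma}

\begin{proof}
Let $C_j$ be the open set of points near $x^\circ$ at which all $g\in G_j$ are positive. By (B2), its points with $f_j\ne0$ are clear-cut. By (B1), there are a convex open neighbourhood $U$ of $x^\circ$ in $W$ and nonempty open sets $E_j$ of directions such that $x+\varepsilon e\in C_j$ for all $x\in U$, all $e\in E_j$, and all $\varepsilon>0$ below a fixed bound.

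In particular, both $\pi_j^+$ and $\pi_j^-$ occur at clear-cut points of $\Delta^\circ$. The MLE is thus not constant there, so $M\cap\Delta^\circ\ne\emptyset$ and Lemma~\ref{lem:basic} applies. Negating $z_j$ and $f_j$ and exchanging $\pi_j^\pm$ where necessary, we may assume that each $\varphi_j$ is strictly concave.

\medskip\noindent\emph{Step 1. If $w\in C_j$ and $f_j(w)=0$, then there are $P^+,P^-\in\Opt(w)$ with}
\[Df_j(w)[P^+-w]\ \ge\ 0\ \ge\ Df_j(w)[P^--w].\]
Near $x^\circ$ the derivative of $f_j$ is nonzero by (B3). So there are rational points $w^n\to w$ in $C_j$ with $f_j(w^n)>0$. Choose $P^n\in\Opt(w^n)$. Then $P^n\notin M_{\pi_j^-}$.

Fix $t_0>0$ so that $u=(1-t)w^n+tP^n$ lies in $C_j$ for all large $n$ and all $0<t\le t_0$. We claim that $f_j(u)\ge0$. Otherwise $u$ is a limit of rational clear-cut points whose maximisers lie in the closed set $M_{\pi_j^-}$. By Lemma~\ref{lem:basic}, these maximisers converge to $P^n$, a contradiction.

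Let $P^+$ be an accumulation point of~$(P^n)$. Then $P^+\in\Opt(w)$ and $f_j((1-t)w+tP^+)\ge0$ for small $t>0$. Differentiating at $t=0$ gives the first inequality. The second is symmetric.

\medskip\noindent\emph{Step 2. Suppose that three points of $U$ project to a nondegenerate triangle in the $(y_j,z_j)$-plane whose interior meets the curve $z_j=\varphi_j(y_j)$. Then they have no common maximiser.}

Suppose that $P^0$ is a common maximiser, and let $\Phi$ be the relative interior of the triangle spanned by the three points. For every $P\in M\cap\Delta^\circ$, the affine function $\ell(\cdot,P^0)-\ell(\cdot,P)$ is nonnegative on~$\Phi$. So it vanishes everywhere or nowhere on~$\Phi$. Hence $\Opt$ is the same compact set $K$ at all points of~$\Phi$.

Choose $e\in E_j$ such that $\langle e,\log P\rangle$ has a unique maximiser $P^*$ on~$K$. Such a direction exists because the convex function $e\mapsto\max_{P\in K}\langle e,\log P\rangle$ is differentiable almost everywhere. Where it is differentiable, the logarithms of any two maximisers differ by a constant vector, so the two distributions coincide.

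Take any $x\in\Phi$ with $f_j(x)=0$. There is a line through $x$ in $\Phi$ on which $y_j$ is fixed and $z_j$ varies, and $f_j$ changes sign along it. By the intermediate value theorem, for small $\varepsilon>0$ there are $x^\varepsilon\in\Phi$ with $x^\varepsilon\to x$ such that $w^\varepsilon=x^\varepsilon+\varepsilon e\in C_j$ satisfies $f_j(w^\varepsilon)=0$. For every $P\in\Opt(w^\varepsilon)$,
\[\ell(w^\varepsilon,P)\ge\ell(w^\varepsilon,P^*)\qquad\text{and}\qquad\ell(x^\varepsilon,P)\le\ell(x^\varepsilon,P^*).\]
Subtracting gives $\langle e,\log P\rangle\ge\langle e,\log P^*\rangle$. As $\varepsilon\to0$, these maximisers accumulate only in $K$, so they converge to~$P^*$. Applying Step~1 at $w^\varepsilon$ and passing to the limit, we obtain
\[Df_j(x)[P^*-x]=0.\]
The distribution $P^*$ does not depend on $x$, and the points $x\in\Phi$ with $f_j(x)=0$ have infinitely many values of~$y_j$. This contradicts~(B4).

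\medskip\noindent\emph{Step 3. If $\dim M<N$, then some three points as in Step~2 have a common maximiser.}

For $y$ in a small open box around $y(x^\circ)$ and small $\varepsilon>0$, let $x(y,\varepsilon)\in U$ have coordinates $y_j$ and $z_j=\varphi_j(y_j)+\varepsilon$. By (O1), choose $P(y,\varepsilon)\in\Opt(x(y,\varepsilon))$ definably. By (O2), the set $X$ of discontinuities of this map has dimension at most~$N$. By (O3), $\overline X\cap\{\varepsilon=0\}$ has dimension less than~$N$. Hence there is a closed $N$-cube $Y$ in the box such that $P(\cdot,\varepsilon)$ is continuous on $Y$ for all small $\varepsilon>0$.

Write $[l_j,u_j]$ for the sides of $Y$. By strict concavity, we can fix such an $\varepsilon$ with
\begin{equation}\label{eq:chord}
\frac{\varphi_j(l_j)+\varphi_j(u_j)}2+\varepsilon<\varphi_j\Big(\frac{l_j+u_j}2\Big)\qquad\text{for all }j.
\end{equation}
Take a cover of $M$ as in (O4). The connected components of the preimages of its members form an open cover of $Y$ in which each point lies in at most $N$ sets. By Lebesgue's theorem, applied to a finite subcover, one component meets two opposite facets, say in coordinate~$j$. Being connected, it contains points with $j$th coordinates $l_j$, $(l_j+u_j)/2$ and~$u_j$. Let the mesh of the cover tend to zero and pass to a subsequence with fixed~$j$. By compactness and continuity, we obtain three points of $Y$ with these $j$th coordinates and the same value of $P(\cdot,\varepsilon)$.

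The corresponding points of $U$ project to three points of the curve $z_j=\varphi_j(y_j)+\varepsilon$. The middle one lies above the curve $z_j=\varphi_j(y_j)$. By~\eqref{eq:chord}, the midpoint of the other two lies below it. So this curve passes through the interior of their triangle, contradicting Step~2.
\end{proof}

\subsection{The Method of Equal Shares}

For MES we construct one bend for each way of choosing $k-4$ projects from a pool of $m-3$ equally popular ones.

\begin{theorem}\label{thm:mes}
For all $6\le k\le m$,
\[\binom{m-3}{k-4}\ \le\ d(\MES,I_{m,k})\ \le\ \sum_{i=1}^k\binom mi.\]
In particular, $d(\MES,I_{m,k})=\Theta(\binom mk)$ for $k=\lfloor\beta m\rfloor$ with fixed $0<\beta<1/2$, and $d(\MES,I_{m,k})=\Omega(2^m/\sqrt m)$ for $k=\lfloor m/2\rfloor$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $s=k-4\ge2$, and divide the projects into a pool $R$ and three further projects $p,q,r$. Let $x^0$ give the following weights to ballots.
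\begin{center}
\begin{tabular}{lccccc}
\toprule
Ballot & $R$ & $\{p\}$ & $\{q\}$ & $\{r\}$ & $\emptyset$\\
\midrule
Weight & $\frac{s+1/2}{k}$ & $\frac1{k-1}$ & $\frac1{k-1/2}$ & $\frac1k$ & the rest\\
\bottomrule
\end{tabular}
\end{center}
The rest exceeds $\frac{5}{2k}-\frac2{k-1}>0$. At $x^0$, MES buys $s$ pool projects at price $\rho=k/(s+1/2)$, where $1<\rho<k-1$. Their supporters are left with a total of $1/2$, so no further pool project is affordable. Then $p$ is bought at price $k-1$ and $q$ at price $k-1/2$. The supporters of $r$ hold exactly~$1$.

\emph{The run near $x^0$.} Let $x$ be close to~$x^0$. In each of the first $s$ rounds, every voter can pay $1/\mu_a$ for any pool project~$a$. MES therefore buys a set $S$ of $s$ most approved pool projects. The price of a project is always at least the reciprocal of its approval weight. By continuity, MES next buys $p$ at a price near $k-1$, and then $q$ at a price near $k-1/2$. Finally, it buys $r$ if $r$ is affordable, and stops.

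For $X\subseteq\{p,q,r\}$, define
\[B_X=\sum_{A\setminus R=X}x_A\Big(k-\sum_{a\in A\cap S}\frac1{\mu_a}\Big),\qquad n_X=\sum_{A\setminus R=X,\ A\cap S=\emptyset}x_A.\]
After $S$ is bought, $B_X$ is the money held by the voters with $A\setminus R=X$, and $n_X$ is the weight of those among them who have paid nothing.

Since $\rho>1$, a supporter of $p$ who has already paid for something spends all she has on~$p$. Each other supporter keeps
\[\tau=\frac{\sum_{X\ni p}B_X-1}{\sum_{X\ni p}n_X},\]
which is close to~$1$. Likewise, a supporter of $q$ who has already paid for something spends all she has on~$q$. The other supporters have weight $y_S=n_q+n_{qr}$, and they share equally the surplus
\[\sigma=B_q+B_{qr}+\tau(n_{pq}+n_{pqr})-1>0.\]
With $z_S=n_{pr}$, the supporters of $r$ now hold $B_r+\tau z_S+\sigma n_{qr}/y_S$. So $r$ is bought exactly when $f_S\ge0$, where
\begin{equation}\label{eq:mes}
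f_S=z_S-\lambda_0+\frac{\lambda_1}{y_S},\qquad\lambda_0=\frac{1-B_r}\tau,\qquad\lambda_1=\frac{\sigma n_{qr}}\tau.
\end{equation}
For each $s$-subset $S$ of $R$, these formulas define rational functions on a neighbourhood of~$x^0$.

\emph{The point $x^\circ$ and the space $W$.} Mix $x^0$ with a small amount of the uniform distribution. Then move a small weight between the ballots $\emptyset$ and $\{r\}$ so that $f_S=0$. This is possible because the move changes only $B_r$ in~\eqref{eq:mes}, at rate~$k$. The resulting point $x^\circ\in\Delta^\circ$ is invariant under permutations of $R$, so $f_S(x^\circ)=0$ for every~$S$. Also $\lambda_1(x^\circ)>0$.

Consider the directions
\[u_{S,X}=\sum_{Y\subseteq S}(-1)^{|Y|}\mathbf 1_{Y\cup X}.\]
Moving along $u_{S,X}$ leaves a sum $\sum_Ax_A\gamma(A)$ unchanged whenever $\gamma$ ignores some project of~$S$. As $s\ge2$, it changes none of the $\mu_a$ and none of the quantities $B_{X'}$, for any run. It changes no quantity $n_{X'}$ belonging to a set $S'\ne S$, since $S\not\subseteq S'$. Among the quantities $n_{X'}$ belonging to $S$, it changes only $n_X$, at rate~$1$.

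Let $W$ be the affine space through $x^\circ$ spanned by the directions $u_{S,\{q\}}$ and $u_{S,\{p,r\}}-u_{S,\{p\}}$, for all~$S$. The functions $y_S,z_S$ are coordinates on~$W$. For every $S$, the functions $\lambda_0$ and $\lambda_1$ are invariant under translations parallel to~$W$.

\emph{The bends.} Let $G_S=\{\mu_a-\mu_{a'}\mid a\in S,\ a'\in R\setminus S\}$. Then (B1) holds with the direction $\mathbf 1_S-\mathbf 1_\emptyset$. Condition (B2) holds with $\pi_S^+=S\cup\{p,q,r\}$ and $\pi_S^-=S\cup\{p,q\}$. Condition (B3) holds with $\varphi_S(y)=\lambda_0-\lambda_1/y$.

For (B4), fix $P\in\Delta^\circ$. By translation invariance, $\dot\lambda_i=D\lambda_i(x)[P-x]$ is the same for all $x\in W$ near~$x^\circ$. Writing $y,z$ for $y_S(x),z_S(x)$, we have
\[Df_S(x)[P-x]=z_S(P)-z-\dot\lambda_0+\frac{\dot\lambda_1}y-\lambda_1\frac{y_S(P)-y}{y^2}.\]
On the curve $z=\lambda_0-\lambda_1/y$, this is a quadratic polynomial in $1/y$ with leading coefficient $-\lambda_1y_S(P)\ne0$. It has at most two roots. Lemma~\ref{lem:bends} now gives the lower bound.

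For the asymptotic claims, note that
\[\binom{m-3}{k-4}\Big/\binom mk=\frac{k(k-1)(k-2)(k-3)}{m(m-1)(m-2)(m-k+1)},\]
which tends to $\beta^4/(1-\beta)$ for $k=\lfloor\beta m\rfloor$ and $0<\beta\le1/2$. If $\beta<1/2$, comparison with a geometric series gives $\sum_{i\le k}\binom mi\le\frac{1-\beta}{1-2\beta}\binom mk$.
\end{proof}

For example, selecting from $30$ unit-cost projects with a budget of $15$ requires at least $\binom{27}{11}$ parameters, which is more than thirteen million.

\subsection{Sequential Phragmén}

For Sequential Phragmén, curvature comes from multiplying an early purchase time by the weight of a group defined through later purchases. To make both factors specific to one run, we give each pool project a twin.

\begin{theorem}\label{thm:phragmen}
For all $k\ge4$ and $m\ge2k-1$,
\[d(\Phr,I_{m,k})\ \ge\ \binom{k-2}{\lfloor(k-2)/2\rfloor}\ =\ \Omega\big(2^k/\sqrt k\big).\]
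\end{theorem}

\begin{proof}
Take a pool $R$ of $k-2$ projects, a twin $a'$ for each $a\in R$, and three projects $p,q,r$. Let $s=\lfloor(k-2)/2\rfloor\ge1$. For an $s$-subset $S$ of $R$, write $S^*=\{a'\mid a\in R\setminus S\}$.

Fix a small $\delta>0$. Let $\omega=s+\frac12+\delta$, and choose distinct numbers $\omega_a\in(s+\frac12,\omega)$ for $a\in R$. Let $x^0$ be proportional to the following weights. Any remaining projects have no supporters at~$x^0$.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Ballot & $R$ & $\{a,a'\}$ & $\{a'\}$ & $\{p\}$ & $\{q\}$ & $\{r\}$\\
\midrule
Weight & $1$ & $\delta$ & $\frac1{\omega_a}-\delta$ & $\frac1{s+1/4}$ & $\frac1\omega$ & $\frac1\omega$\\
\bottomrule
\end{tabular}
\end{center}

\emph{The run near $x^0$.} Normalising the weights only rescales time, so we describe the run with the weights above. Pool projects are bought at times given by $t_0=0$ and $(1+\delta)t_i=1+t_{i-1}$. Thus some $s$-subset $S$ is bought before time~$s$. For small $\delta$, no further pool project is affordable by time~$\omega$. Project $p$ is bought at time $s+1/4$, followed by the twins in $S^*$ at their times~$\omega_a$. The twin of a project $a\in S$ is delayed until at least
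\[\omega_a(1+\delta t_1)>s+\frac12+\frac{3\delta}{2(1+\delta)}>\omega.\]
This makes $k-1$ purchases, and $q$ and $r$ tie for the last one at time~$\omega$. The only ties for a purchase are those among pool projects in the first $s$ rounds and this final one. By continuity, every run at a point near $x^0$ has the same form.

Let $x^\circ$ be $x^0$ mixed with a small amount of the uniform distribution. It is symmetric in $q$ and $r$, and for $T\subseteq R$ the moment $\mu_T(x^\circ)$ depends only on~$|T|$.

For each $S$, fix an order $p_1,\dots,p_s$ of its elements. Let $p_{s+1}=p$, and let $p_{s+2},\dots,p_{k-1}$ list $S^*$ by increasing~$\omega_a$. If $p_1,\dots,p_{i-1}$ have been bought at times $t_1,\dots,t_{i-1}$, then a project $u$ becomes affordable at time
\begin{equation}\label{eq:time}
t_i(u)=\frac1{\mu_u}\Big(1+\sum_{\emptyset\ne T\subseteq\{p_1,\dots,p_{i-1}\}}(-1)^{|T|+1}\,t_{\min T}\,\mu_{T\cup\{u\}}\Big),
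\end{equation}
where $\min T$ is the least index of a project in~$T$. Indeed, summing $(-1)^{|T|+1}t_{\min T}$ over the nonempty sets of bought projects that a voter approves gives the time of her last payment. Setting $t_i=t_i(p_i)$ defines all these times as rational functions of the moments.

\emph{The space $W$.} Put
\[y_S=\mu_{S\cup\{p\}},\qquad v_S=\mu_{S^*\cup\{p,q\}},\qquad z_S=\mu_{S\cup S^*\cup\{p,q\}}.\]
As $S$ varies, these are all distinct moments. Call the remaining moments \emph{fixed}. Let $W$ be the affine space on which the fixed moments and the differences $v_S-y_S$ have the same values as at~$x^\circ$. Then $y_S,z_S$ are coordinates on~$W$.

For the run belonging to $S$, the times $t_1,\dots,t_{k-1},t_k(q),t_k(r)$ involve only moments of subsets of $S\cup S^*\cup\{p,q,r\}$. All of these are fixed except $y_S$, $v_S$ and~$z_S$. Treating the fixed moments as coefficients, we read off from~\eqref{eq:time} that:
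\begin{itemize}
\item $t_1,\dots,t_s$ involve none of the three variables;
\item $t_{s+1}$ is affine in $y_S$, with slope $\pm t_1/\mu_p$;
\item $t_{s+2},\dots,t_{k-1}$ and $t_k(r)$ are affine in $y_S$;
\item $t_k(q)$ is an affine function of $y_S$ plus $(\pm t_{s+1}v_S\pm t_1z_S)/\mu_q$.
\end{itemize}
Hence $t_k(q)-t_k(r)=\pm(t_1/\mu_q)f_S$, where
\[f_S=z_S-\kappa y_Sv_S-\lambda_0-\lambda_1y_S-\lambda_2v_S,\qquad\kappa=\pm1/\mu_p,\]
and $\lambda_0,\lambda_1,\lambda_2$ are rational functions of the fixed moments.

\emph{The bends.} Let $G_S$ consist of the functions $t_i(u)-t_i$ for $i\le s$ and $u\in R\setminus\{p_1,\dots,p_i\}$. They depend only on moments within $R$, so they vanish on $W$ by symmetry. Take the direction that changes $\mu_{\{p_1,\dots,p_i\}}$ at rate $(-1)^{i+1}$ for each $i\le s$ and changes no other moment. At $x^\circ$, the changes in earlier times affect $t_i(u)$ and $t_i$ equally. The only other contribution comes from the moment $\mu_{\{p_1,\dots,p_i\}}$ in~$t_i$. It gives $t_i(u)-t_i$ the derivative $t_1/\mu_{p_i}>0$. This proves~(B1).

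Where all functions in $G_S$ are positive, the rule buys $p_1,\dots,p_{k-1}$, and the sign of $f_S$ decides between $q$ and~$r$. This is~(B2). The symmetry between $q$ and $r$ gives $f_S(x^\circ)=0$, and (B3) follows with $\varphi_S''=2\kappa$.

For (B4), fix $P\in\Delta^\circ$. The derivatives of $\kappa$ and of the $\lambda_i$ at $x$ in direction $P-x$ do not depend on $x\in W$. That of $\kappa$ is $\dot\kappa=-\kappa(\mu_p(P)-\mu_p)/\mu_p$. Write $y,v,z$ for the values of $y_S,v_S,z_S$ at~$x$. Up to terms affine in $y$,
\[Df_S(x)[P-x]=-z+2\kappa yv-\dot\kappa yv.\]
On the curve $f_S=0$, this is a quadratic polynomial in $y$ with leading coefficient
\[\kappa-\dot\kappa=\kappa\,\mu_p(P)/\mu_p\ne0.\]
So (B4) holds, and Lemma~\ref{lem:bends} applies with $N=\binom{k-2}s$.
\end{proof}

\subsection{Correlated Voters}

One can also average over the unknown parameters instead of fitting them. In a \emph{common-shock model}, each ground truth $\pi$ comes with a probability measure $\nu_\pi$ on~$\Delta$. A distribution $P$ is drawn from $\nu_\pi$, and all voters then draw their ballots independently from~$P$. The shock might be a campaign that everyone has seen. The likelihood of $\pi$ for a profile of $n$ voters is $\int e^{n\ell(x,P)}\,d\nu_\pi(P)$.

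\begin{corollary}\label{cor:correlated}
Consider a common-shock model on $I_{m,k}$ whose measures have pairwise disjoint closed supports $M_\pi$ that form a tame family. If its MLE agrees with MES, or with Sequential Phragmén, on all clear-cut profiles, then $\dim M$ satisfies the lower bound of Theorem~\ref{thm:mes} or~\ref{thm:phragmen}, respectively, for $m$ and $k$ as in that theorem.
\end{corollary}

\begin{proof}
Let $x\in\Delta^\circ$ be rational and clear-cut, with outcome~$\pi$. Some member of $M$ has full support, as otherwise all allocations would tie at likelihood zero. Replicating the profile and taking $n$th roots of the likelihoods shows that $M_\pi$ meets $\Opt(x)$.

Now let $P\in\Opt(x)$. For small $t>0$, the point $(1-t)x+tP$ is a limit of rational clear-cut points with outcome $\pi$, each of which has a maximiser in~$M_\pi$. Lemma~\ref{lem:basic} gives $P\in M_\pi$. By disjointness, the MLE of the family of supports returns only $\pi$ at~$x$. So Lemma~\ref{lem:bends} applies to this family.
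\end{proof}

\section{Conclusion}

With known noise, the greedy rule, Sequential Phragmén and MES all fail to be MLEs for the same reason. With unknown noise they separate, as Table~\ref{tab:results} shows. A hidden ranking explains the greedy rule. No tame family with polynomially many parameters explains either of the other two on all unit-cost instances. This excludes, for example, mixtures of polynomially many voter types, each with its own independent approval probabilities.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\toprule
Rule & Lower bound & Upper bound & Instances\\
\midrule
Greedy cost approval & $0$ & $0$ & all\\
Any piecewise linear rule & $0$ & $0$ & all\\[2pt]
Sequential Phragmén & $\binom{k-2}{\lfloor(k-2)/2\rfloor}$ & $\sum_{i=1}^k\binom mi$ & $I_{m,k}$, $k\ge4$, $m\ge2k-1$\\[4pt]
MES & $\binom{m-3}{k-4}$ & $\sum_{i=1}^k\binom mi$ & $I_{m,k}$, $6\le k\le m$\\
\bottomrule
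\end{tabular}
\caption{The number of real parameters that a tame noise family needs in order to reproduce a rule on all clear-cut profiles.}
\label{tab:results}
\end{table}

Three questions remain open. For Sequential Phragmén, the worst case over all budgets lies between $\Omega(2^{m/2}/\sqrt m)$ and $2^m-1$, and we do not know the right exponent. We have not treated completions of MES, which may merge the two outcomes on either side of a bend. Finally, our lower bounds concern exact agreement on electorates of every size. It would be useful to know how many parameters are needed to agree with these rules on most of the profiles that arise in practice.

\end{document}
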